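# Few rounds, many cuts: cutting planes for uniprocessor schedulability under bounded utilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** RTA (response time analysis) and QPA (quick processor-demand analysis) are the standard exact tests for preemptive uniprocessor FP (fixed-priority) and EDF (earliest-deadline-first) systems. Both are cutting-plane algorithms for one integer program, IP-KERN, and both use only its simplest cuts. We ask how much stronger cuts can gain.

Consider $n$ tasks whose utilization is at most a fixed constant below 1. If an iteration may add all Chvátal–Gomory cuts, then $O(n\log^2 n)$ iterations refute every infeasible instance and $O(n^2\log^2 n)$ iterations solve every feasible one, whatever the periods and execution times. Some instances need $\Omega(n)$ iterations.

The number of cuts, however, cannot be kept small. We show that every 0/1 polytope is affinely isomorphic to the integer hull of an instance of IP-KERN with arbitrarily small utilization. Combined with a known lower bound for 0/1 programs, the construction gives FP and EDF systems on whose formulations branch-and-cut with split cuts needs $2^{\Omega(n^{1/8-\eta})}$ steps, for every $\eta>0$.

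**Keywords:** hard real-time scheduling, fixed priority, earliest deadline first, cutting planes, Chvátal rank, branch-and-cut

## 1. Introduction

The schedulability of a preemptive uniprocessor system under FP or EDF priorities is decided by searching an interval for an instant at which a step function crosses the diagonal. RTA (Joseph and Pandya, 1986) and QPA (Zhang and Burns, 2009) perform this search by fixed-point iteration.

Singh (2022) reduced both searches to one problem, *the kernel*, and formulated it as an integer program (IP) called IP-KERN. He showed that RTA and QPA are cutting-plane algorithms for this IP. They belong to a family $\mathcal F$ in which each cut rounds up the lower bound on one variable, and his algorithm CP-KERN needs the fewest iterations in $\mathcal F$. His bound on the number of iterations is pseudo-polynomial. He suggested facet-defining inequalities and branch-and-cut as ways to improve on $\mathcal F$.

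The cuts used in $\mathcal F$ are very special CG (Chvátal–Gomory) cuts. We therefore study the larger family $\mathcal G$ in which an iteration may add any CG cuts, and we ask two questions. What is the optimal convergence rate in $\mathcal G$? How many cuts must an algorithm add in total? Let $n$ be the number of tasks and $U<1$ their utilization. Our answers are as follows.

- **Few iterations suffice.** An infeasible instance is refuted in $O(n\log^2(2n))\cdot(1-U)^{-O(1)}$ iterations, and a feasible instance is solved in $O(n^2\log^2(2n))\cdot(1-U)^{-O(1)}$ iterations (Section 4). Neither bound depends on the magnitudes of the task parameters. For bounded utilization, the first bound is optimal up to the factor $\log^2 n$ (Section 6).
- **IP-KERN contains every 0/1 program.** The integer hull of any 0/1 program with $d$ variables and $m$ inequalities is affinely isomorphic to the integer hull of an instance with $d+m+1$ tasks and arbitrarily small utilization. The linear relaxation of the program embeds in that of the instance (Section 5).
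- **Many cuts are necessary.** For every $\eta>0$, branch-and-cut needs $2^{\Omega(n^{1/8-\eta})}$ steps on the formulations of some FP and EDF systems of arbitrarily small utilization, even with arbitrary integer disjunctions and split cuts (Section 6). No complexity assumption is used.

In particular, there are systems on which RTA, QPA and CP-KERN need $2^{n^{\Omega(1)}}$ iterations, while the best member of $\mathcal G$ needs $O(n\log^2n)$.

General results on CG cuts do not give our upper bounds. A polytope without integer points is refuted in a number of rounds that depends only on its dimension, but the bound is superexponential (Cook et al., 1987). Inside the unit cube, $n$ rounds refute such a polytope (Bockmayr et al., 1999), and polynomially many rounds reach any integer hull (Eisenbrand and Schulz, 2003; Del Pia, 2026). The variables of IP-KERN count jobs and can have exponentially large ranges. We use the face-by-face technique of these works, and our task is to show that the structure of the kernel supplies suitable faces quickly.

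The kernel is closely related to the mixing set problem (Deppert and Jansen, 2022). It is computationally hard (Eisenbrand and Rothvoß, 2008), even under bounded utilization (Ekberg and Yi, 2015, 2017). Such hardness excludes short cutting-plane proofs only if $\mathrm{NP}\ne\mathrm{coNP}$. Our unconditional bounds need a reduction that also preserves linear relaxations. The resulting theorem is modeled on the universality theorems for traveling salesman polytopes (Billera and Sarangarajan, 1996) and transportation polytopes (De Loera and Onn, 2006).

### 1.1. Practical concerns

Our results are theoretical, and we report no experiments. The upper bounds count rounds of cuts, not running time. The exponent of $1/(1-U)$ that we obtain is large, and we have not optimized it. The lower bounds concern the worst case for the formulations in Section 2, so stronger cuts may still help on typical systems.

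## 2. System Models

Task $j\in[n]=\{1,\dots,n\}$ has a worst-case execution time (wcet) $C_j$, a period $T_j$, a relative deadline $D_j$ and a release jitter $J_j$, all integral. Deadlines are *constrained* if $D_j\le T_j$. We write $U_j=C_j/T_j$, $U=\sum_jU_j$ and $\delta=1-U$. We assume throughout that $\delta>0$.

### 2.1. The kernel

An instance consists of positive integer vectors $C,T$, an integer vector $\alpha$, and integers $\beta$ and $a\le b$. Let

$$\xi_j(t)=\left\lceil\frac{t+\alpha_j}{T_j}\right\rceil,\qquad \phi(t)=\beta+C\cdot\xi(t).$$

The kernel asks for the least integer $t\in[a,b]$ with $\phi(t)\le t$. IP-KERN minimizes $t$ over the integer points $(t,x)$ of the polytope $P(a,b)$ defined by

$$a\le t\le b,\qquad t\ge\beta+C\cdot x,\qquad T_jx_j-t\ge\alpha_j\ \ (j\in[n]),\qquad x\ge\xi(a).\tag{1}$$

We call $t\ge\beta+C\cdot x$ the *demand constraint*.

### 2.2. FP and EDF schedulability

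We recall the reductions of Singh (2022). Consider a constrained-deadline FP system whose $n-1$ higher-priority tasks are schedulable. It is schedulable if and only if (1) has an integer solution for
$$(\alpha,\beta,a,b)=(J,0,1,D_n-J_n).$$
This program, without the bounds $x\ge\xi(a)$, is called IP-FP.

An EDF system gives at most $n$ programs of the same form, called IP-EDF. It is schedulable if and only if all of them are infeasible. For constrained deadlines and zero jitter there is a single program, with
$$(\alpha,\beta,a,b)=(D-T,\,1,\,1-L,\,-D_{\min}).$$
Here $L$ is the hyper-period or one of the bounds

$$L_a=\min\Big\{t>0:\sum_j\lceil t/T_j\rceil C_j\le t\Big\},\qquad L_b=\frac1\delta\sum_j(T_j-D_j)U_j .$$

The omitted bounds $x\ge\xi(a)$ are CG cuts. Omitting them changes the counts below by at most one round or $n$ cuts.

## 3. Background

### 3.1. Chvátal–Gomory cuts

Let $K$ be a rational polytope. If $\pi$ is an integer vector and $\pi\cdot z\ge\gamma$ on $K$, then $\pi\cdot z\ge\lceil\gamma\rceil$ is a *CG cut* for $K$. Adding all CG cuts is a *round*. It yields a rational polytope $K^{(1)}$, and $k$ rounds yield $K^{(k)}$. If $K$ has no integer point, its *rank* is the least $k$ with $K^{(k)}=\emptyset$.

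We use the following standard facts (Schrijver, 1986, Ch. 23).

- If $K\subseteq K_1$, then $K^{(k)}\subseteq K_1^{(k)}$.
- If $F$ is a face of $K$, then $F^{(k)}=K^{(k)}\cap F$.

The first fact shows that the optimal algorithm in $\mathcal G$ performs a full round in each iteration. The second shows that different faces are processed simultaneously.

The second fact also lets us *peel* a face. Suppose that $\pi\cdot z\ge\pi_0$ on $K$, with $\pi$ and $\pi_0$ integral, and that the face $\pi\cdot z=\pi_0$ has rank at most $r$. Then $\pi\cdot z>\pi_0$ on the compact set $K^{(r)}$. Hence $\pi\cdot z\ge\pi_0+1$ on $K^{(r+1)}$.

### 3.2. Branch-and-cut

A *disjunction* is a pair $\pi\cdot z\le\pi_0$, $\pi\cdot z\ge\pi_0+1$ with $\pi$ and $\pi_0$ integral. A *split cut* is a rational inequality that holds on both sides of some disjunction within the current relaxation. Every CG cut is a split cut. A *branch-and-cut proof* of infeasibility branches on disjunctions and adds split cuts until every leaf has an empty relaxation. Its *size* is the number of branchings and cuts.

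Each cut can be replaced by two branchings (cf. Beame et al., 2018). Scale the cut to have integer data, branch on it, and close the violated side with the disjunction that justified it.

The next lemma is well known (Chvátal et al., 1989; Dey et al., 2023).

**Lemma 3.1.** *Let $\sigma$ be an affine map with integer coefficients, and let $Q,P$ be rational polytopes with $\sigma(Q)\subseteq P$. Then $\sigma(Q^{(k)})\subseteq P^{(k)}$ for all $k$. Moreover, a branch-and-cut proof of size $S$ for $P$ gives a proof for $Q$ with at most $2S$ branchings and no cuts.*

*Proof.* Substituting $\sigma$ turns a CG cut for $P^{(k)}$ into a CG cut for $Q^{(k)}$, by induction on $k$. For the second claim, replace the cuts by branchings and substitute $\sigma$ in each disjunction. A point in a leaf relaxation for $Q$ would map into the corresponding leaf relaxation for $P$, which is empty. ∎

### 3.3. Hard 0/1 programs

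We use three published results about polytopes $Q=\{y\in[0,1]^d:Ay\ge c\}$ with $m$ rows. In all three, the entries have polynomial size.

**Theorem 3.2.**

1. (Buresh-Oppenheim et al., 2006) *There are polytopes $Q$ without integer points that have $m=O(d)$ and rank $\Omega(d)$. They come from Tseitin formulas on bounded-degree expanders.*
2. (Gläser and Pfetsch, 2023, Thm. 5) *The clique-coloring polytopes have no integer points, have $m=O(d^{4/3})$, and need $2^{\Omega(d^{1/6-\eta})}$ branchings on general disjunctions, for every $\eta>0$.*
3. (Göös et al., 2018, Thm. 1) *There are bounded-degree graphs on $d$ vertices for which every polytope that projects onto the stable set polytope has $2^{\Omega(d/\log d)}$ facets.*

## 4. The Optimal Convergence Rate

In Sections 4.1–4.3 the instance is infeasible, so $\phi(t)>t$ for all integers $t\in[a,b]$.

### 4.1. Windows

A *window* is a pair of integers $u\ge a$, $v\le b$, and its *length* is $v-u$. Let $P(u,v)$ be the polytope (1) with $u,v$ in place of $a,b$, and let $r(u,v)$ be its rank. The polytope is empty if $u\ge v$, because $x\ge\xi(u)$ forces $t\ge\phi(u)>u$. Shrinking a window shrinks the polytope.

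A *release* of task $j$ is an integer $s$ such that $T_j$ divides $s+\alpha_j$. The number of releases of $j$ in $[u,v)$ is $k_j(u,v)=\xi_j(v)-\xi_j(u)$. For $\mu>0$, let

$$B(\mu)=\sum_{T_j\le\mu}C_j,\qquad \delta(\mu)=1-\sum_{T_j\le\mu}U_j\ \ge\ \delta .$$

**Lemma 4.1.** *Let $K\subseteq P(u,v)$ be a nonempty rational polytope, and let $w\in[u,v]$ be an integer.*

1. *If $t_0$ is the minimum of $t$ on $K$, then $K^{(1)}\subseteq P(\lceil t_0\rceil,v)$.*
2. *For every $\mu>0$, every point of $K$ satisfies*
$$\delta(\mu)(w-t)<B(\mu)+\sum_{T_j>\mu}C_j\,k_j(u,w).$$
3. *If $x_j\ge\xi_j(w)+k$ on $K$ for some task $j$ and integer $k\ge1$, then $K^{(i)}\subseteq P(w+1,v)$ for every integer $i>(w-u)/(kC_j)$.*

*Proof.* (1) The inequalities $t\ge\lceil t_0\rceil$ and $x_j\ge\xi_j(t_0)$ are CG cuts, and $\xi_j(t_0)=\xi_j(\lceil t_0\rceil)$.

(2) If $T_j\le\mu$, we use
$$x_j\ge (t+\alpha_j)/T_j\ge\xi_j(w)-1-(w-t)/T_j.$$
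Otherwise, we use $x_j\ge\xi_j(w)-k_j(u,w)$. Substituting into the demand constraint and using $\phi(w)>w$ gives the claim.

(3) Suppose that $K^{(i)}\subseteq P(u',v)$ with $u\le u'\le w$. On $K^{(i)}$ we have $x\ge\xi(u')$ and $x_j\ge\xi_j(u')+k$. Therefore $t\ge\phi(u')+kC_j>u'+kC_j$. By part 1, $K^{(i+1)}\subseteq P(u'+kC_j,v)$. Each round thus advances the left end by $kC_j$ until it passes $w$. ∎

### 4.2. Splitting a window at a release

A release divides a window into two parts. In general, we refute the parts one after the other.

**Lemma 4.2.** *If $s$ is the first release of task $j$ in $[u,v)$, then*
$$r(u,v)\le r(u,s)+r(s+1,v)+(s-u)/C_j+2 .$$

*Proof.* Let $\ell=\xi_j(u)=\xi_j(s)$, so that $T_j\ell-\alpha_j=s$. The face $x_j=\ell$ satisfies $t\le s$, so it lies in $P(u,s)$. Peeling it gives $x_j\ge\ell+1$ after $r(u,s)+1$ rounds. By Lemma 4.1(3), at most $(s-u)/C_j+1$ further rounds lead into $P(s+1,v)$. ∎

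If the task has no other release in the window, the two parts can be refuted simultaneously. The difficulty is that the second part is not a face, because the relaxation allows $x_j$ to exceed the true number of jobs. Such an excess creates surplus demand, and Lemma 4.1(3) removes it quickly.

**Lemma 4.3.** *Let $s$ be the only release of task $j$ in $[u,v)$, and let $h\ge(v-u)/C_j$ be an integer. Then*
$$r(u,v)\le1+\max\{\,r(u,s),\ r(s+1,v)+h(\ln h+4)\,\}.$$

*Proof.* Let $\ell=\xi_j(u)=\xi_j(s)$, so that $\xi_j(v)=\ell+1$. On $P(u,v)$ we have $v\ge t\ge\phi(u)+C_j(x_j-\ell)$. Hence $x_j\le\ell+h$.

We peel the upper faces $x_j=\ell+1+k$ for $k=h-1,\dots,1$ in turn. By Lemma 4.1(3) with $w=v$, the face with index $k$ has rank at most $h/k+1$. Thus $x_j\le\ell+1$ holds after at most
$$\sum_{k=1}^{h-1}(h/k+2)\le h(\ln h+3)-2$$
rounds.

Now $x_j=\ell+1$ defines a face. By Lemma 4.1(3) with $w=s$, this face lies in $P(s+1,v)$ after $h+1$ more rounds. It then vanishes within $r(s+1,v)$ further rounds.

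Meanwhile, the face $x_j=\ell$ lies in $P(u,s)$ and vanishes within the first $r(u,s)$ rounds. Once both faces are gone, we have $\ell<x_j<\ell+1$, and one more round leaves nothing. ∎

### 4.3. Sparse and dense scales

A *scale* is a number $2^i$ with $i\in\mathbb Z$. A scale $\mu$ is *sparse* if $B(\mu)\le\delta(\mu)\mu/4$, and *dense* otherwise. Since $U<1$, all periods are at least 2, so all scales below 2 are sparse.

We will use Lemma 4.3 at sparse scales and Lemma 4.2 at dense ones. The latter multiplies the number of rounds, so we first show that dense scales are rare.

**Lemma 4.4.** *There are at most $\ln(1/\delta)/\ln(10/9)$ dense scales.*

*Proof.* Let
$$\rho(\mu)=\delta(\mu)+\frac{B(\mu)}\mu=1-\sum_jU_j\max\{0,\,1-T_j/\mu\}.$$
This function is nonincreasing and takes values in $[\delta,1]$. The tasks with $T_j\le\mu$ alone give $\rho(\mu)-\rho(2\mu)\ge B(\mu)/(2\mu)$. If $\mu$ is dense, then $\rho(\mu)<5B(\mu)/\mu$, and hence $\rho(2\mu)<0.9\,\rho(\mu)$. ∎

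Let $R(\Lambda)$ be the largest rank of a window of length at most $\Lambda$. Note that $R(1/2)=0$. We set

$$h_0=\left\lceil\frac{2(1+\ln n)}{\delta}\right\rceil,\qquad \zeta=3+h_0\big(\ln(nh_0)+4\big),\qquad Z=2n\zeta .$$

In particular, $Z\ge16n/\delta+5$.

**Lemma 4.5.** *Let $1/2\le\lambda\le\Lambda$ be scales. If every scale in $(\lambda,\Lambda]$ is sparse, then $R(\Lambda)\le R(\lambda)+Z$.*

*Proof.* The *scale of a window* is the least scale $\mu\ge\max\{v-u,1/2\}$. Call a task *short* for the window if $T_j\le\mu$. Call it *active* if it is not short and has a release in $[u,v)$. An active task has exactly one such release.

Let $N(u,v)\le2n$ be twice the number of short tasks plus the number of active tasks. Shrinking the window never increases $N$. If $N$ stays the same, so do the sets of short and active tasks.

We prove by induction on $N=N(u,v)$ that every window of length at most $\Lambda$ satisfies
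$$r(u,v)\le R(\lambda)+\zeta N.$$
If $N=0$, then $\xi(u)=\xi(v)$, so $t\ge\phi(v)>v$ and $P(u,v)$ is empty.

Assume now that $P(u,v)$ is nonempty. Let $t_0$ be the minimum of $t$ on it, and let $u'=\lceil t_0\rceil$. Lemma 4.1(1) gives $r(u,v)\le1+r(u',v)$. We are done if $v-u'\le\lambda$ or $N(u',v)<N$, so assume that neither holds.

Let $\mu$ and $\mu'$ be the scales of $(u,v)$ and $(u',v)$. The two windows have the same short and active tasks. Therefore $B(\mu)=B(\mu')$ and $\delta(\mu)=\delta(\mu')$. Let $V$ be the total wcet of the active tasks. Lemma 4.1(2), with $w=v$ and $t=t_0$, gives
$$\delta(\mu')(v-u')<B(\mu')+V .$$
The scale $\mu'$ is sparse and $\mu'<2(v-u')$, so $B(\mu')<\delta(\mu')(v-u')/2$. It follows that $V>\delta(v-u')/2$.

List the active tasks in order of release. Since $\sum_{i\le n}1/i\le1+\ln n$, there is an $i$ such that the $i$-th task $j$ has
$$C_j\ge \frac{V}{i(1+\ln n)}.$$
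Let $s$ be its release. Lemma 4.3 applies to $(u',v)$ with $h=ih_0$, and $h(\ln h+4)\le i(\zeta-2)$.

Task $j$ has no release in $[u',s)$, so $N(u',s)\le N-1$. The first $i$ active tasks have no release in $[s+1,v)$, so $N(s+1,v)\le N-i$. By induction,
$$r(u,v)\le2+R(\lambda)+\max\{\zeta(N-1),\ \zeta(N-i)+i(\zeta-2)\}\le R(\lambda)+\zeta N.\qquad∎$$

**Lemma 4.6.** *Let $1\le\lambda\le\Lambda$ be scales. If $\lambda/4$ is sparse, then*
$$R(\Lambda)\le(4\Lambda/\lambda-3)\,(2R(\lambda)+Z).$$

*Proof.* Let $\mu=\lambda/4$, and consider a window with $v-u>\lambda$. We show that $2R(\lambda)+Z$ rounds advance its left end by at least $\mu$. After at most $4\Lambda/\lambda-4$ such advances the length is at most $\lambda$, and the lemma follows.

Call a task *large* if $C_j\ge\delta\mu/(2n)$. Let $w=u+\lambda$ and $u_0=u$. For $i=1,2$, we define $u_i$ as follows. Consider the large tasks that have a release in $[u_{i-1},w)$. If there are none, let $u_i=u_{i-1}$. Otherwise, take the first release of each of them in that interval, let $s$ be the latest of these releases, and put $u_i=s+1$. In both cases, Lemma 4.2 gives
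$$r(u_{i-1},v)\le r(u_i,v)+R(\lambda)+8n/\delta+2 .$$

If $u_2\ge u+\mu$, we are done. Otherwise, consider a large task with a release in $[u_2,w)$. By construction, it also has releases in $[u_0,u_1)$ and in $[u_1,u_2)$. Its period is therefore less than $\mu$.

Thus every task with $T_j>\mu$ and a release in $[u_2,w)$ has $C_j<\delta\mu/(2n)$. Such a task has at most four releases there. By Lemma 4.1(2), every point of $P(u_2,v)$ satisfies
$$\delta(\mu)(w-t)<B(\mu)+2\delta\mu\le\tfrac94\,\delta(\mu)\mu .$$
Hence $t>u+\mu$, and one more round completes the advance. The total is at most $2R(\lambda)+16n/\delta+5\le2R(\lambda)+Z$. ∎

We combine Lemmas 4.4–4.6 to obtain our main upper bound.

**Theorem 4.7.** *If an instance of IP-KERN with $U<1$ is infeasible, then its relaxation has rank*
$$O\!\left(\frac{n\log^2(2n)}{(1-U)^{41}}\right).$$

*Proof.* Let $\Delta(\Lambda)$ be the number of dense scales that are at most $\Lambda$. We show by induction on $\Delta(\Lambda)$ that every scale $\Lambda\ge1/2$ satisfies
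$$R(\Lambda)+Z\le2Z\cdot64^{\Delta(\Lambda)} .$$
If $\Delta(\Lambda)=0$, this is Lemma 4.5 with $\lambda=1/2$.

Otherwise, let $\Lambda_1\ge2$ be the largest dense scale that is at most $\Lambda$. Let $\lambda$ be the largest scale in $[1,\Lambda_1/2]$ such that $\lambda/4$ is sparse. It exists because $1/4$ is sparse. Write $\Lambda_1=2^e\lambda$. Lemmas 4.5 and 4.6 give
$$R(\Lambda)+Z\le R(\Lambda_1)+2Z\le8\cdot2^e\,(R(\lambda)+Z).$$

By the choice of $\lambda$, all scales in $[2\lambda,\Lambda_1/8]$ are dense, and so is $\Lambda_1$. Hence $f=\Delta(\Lambda)-\Delta(\lambda)$ is at least $\max\{1,e-2\}$. This gives $8\cdot2^e\le64^f$ and completes the induction.

By Lemma 4.4, $64^{\Delta(\Lambda)}\le\delta^{-39.5}$. Finally, $Z=O(n\log^2(2n)\,\delta^{-1.5})$. ∎

If $U\le1/5$, there are no dense scales, and Lemma 4.5 alone gives the bound.

### 4.4. Feasible instances

**Theorem 4.8.** *Let an instance of IP-KERN with $U<1$ have optimal value $t^*$. Then the minimum of $t$ on $P(a,b)^{(k)}$ equals $t^*$ for some*
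$$k=O\!\left(\frac{n^2\log^2(2n)}{(1-U)^{42}}\right).$$

*Proof.* If $t^*=a$, no round is needed. Otherwise, $\phi(t^*)=t^*$ and the instance on $[a,t^*-1]$ is infeasible. Let $\bar r$ be the rank of $P(a,t^*-1)$, and let $x^*=\xi(t^*)$.

Number the tasks so that $T_1\le\dots\le T_n$. We derive $x_i\ge x_i^*$ for $i=n,\dots,1$ in turn. The demand constraint then gives $t\ge t^*$.

Suppose that $x_j\ge x_j^*$ already holds for all $j>i$. For $j\le i$ we have $x_j>x_j^*-1-(t^*-t)/T_j$. Substituting into the demand constraint gives
$$\Big(1-\sum_{j\le i}U_j\Big)(t^*-t)\le\sum_{j\le i}C_j\le UT_i .$$
Therefore $x_i>x_i^*-1-U/\delta=x_i^*-1/\delta$. One round turns this into an integral lower bound.

For an integer $\ell<x_i^*$, the equation $x_i=\ell$ forces $t\le T_i\ell-\alpha_i\le t^*-1$. The corresponding lower face thus has rank at most $\bar r$. We peel fewer than $1/\delta$ such faces to reach $x_i\ge x_i^*$. The total over all tasks is at most $n(1+(\bar r+1)/\delta)$ rounds, and Theorem 4.7 bounds $\bar r$. ∎

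**Example 1.** Some power of $1/(1-U)$ is necessary in Theorem 4.8, even for two tasks. For odd $\kappa\ge3$, take
$$C=(\kappa-1,\kappa-1),\quad T=(2\kappa,2\kappa),\quad \alpha=(0,-\kappa),\quad \beta=0,\quad [a,b]=[-\kappa^2-2\kappa,\ \kappa].$$
Then $\delta=1/\kappa$ and $\phi(t)=(\kappa-1)\lceil t/\kappa\rceil$, so $t^*=0$. Let $s=(\kappa+1)/4$. The map
$$y\mapsto(t,x_1,x_2)=\big((\kappa-1)(y_1-2y_2),\ y_1-y_2,\ -y_2\big)$$
sends the triangle with vertices $(0,0)$, $(1,0)$, $(1/2,s)$ into $P(a,b)$.

In this classical triangle, the point $(1/2,\,s-k/2)$ survives $k\le2s$ rounds (Schrijver, 1986, Ch. 23). For $k<2s$, its image has $t<0$. By Lemma 3.1, at least $2s>1/(2\delta)$ rounds are needed.

## 5. The Integer Hull of IP-KERN

Let $Q=\{y\in[0,1]^d:Ay\ge c\}$ with integer data, and let $0<\varepsilon\le1/2$. We use one task per variable and one task per row to embed $Q$ in an instance of utilization at most $\varepsilon/2$. The idea of using tasks with geometrically growing periods to bring the demand to the diagonal at selected instants is taken from Ekberg and Yi (2015). Our version is linear in $y$, so it also applies to fractional points.

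First, we append one row so that every column of $A$ sums to zero. We choose its right-hand side so that it is redundant on $[0,1]^d$. In Sections 5.1–5.4, $m$ counts this row too. The slacks $s_i(y)=A_i\cdot y-c_i$ now have a constant sum $\Gamma=-\sum_ic_i$.

Let $M\ge1$ be an integer that bounds every $|s_i(y)|$ on $[0,1]^d$. The numbers $p_i=1+iM\,m!$, for $i\in[m]$, are pairwise coprime and exceed $M$. Let $p$ be their product. By the Chinese remainder theorem, we can choose $w_k\in[p]$, for $k\in[d]$, with
$$w_k\equiv-A_{ik}\pmod{p_i}\qquad(i\in[m]).$$
Finally, we choose integers $q\equiv1\pmod p$ and $\kappa$ such that
$$\kappa>m+|\Gamma|,\qquad dp/q+m/\kappa\le\varepsilon/2.$$
In particular, $q>w_k$ for all $k$.

### 5.1. Encoding the variables

Let
$$g_k=w_kq^{k-1},\qquad o_k=\sum_{l<k}g_l,\qquad \theta_k=\prod_{l\le k}(q-w_l),\qquad e_k=w_k\theta_{k-1}.$$
A telescoping sum gives
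$$\sum_{l\le k}e_l/q^l=1-\theta_k/q^k.\tag{2}$$

We encode $y$ by the following linear forms, whose coefficients are integers:
$$\tau(y)=\sum_kg_ky_k,\qquad z_k(y)=y_k+\sum_{l>k}\frac{g_l}{q^k}\,y_l .$$
By (2), the coefficient of $y_l$ in $\sum_ke_kz_k(y)$ is $e_l+g_l(1-\theta_{l-1}/q^{l-1})=g_l$. Hence every $y\in[0,1]^d$ satisfies
$$\sum_ke_kz_k(y)=\tau(y),\qquad q^kz_k(y)-\tau(y)+o_k=(q^k-g_k)y_k+\sum_{l<k}g_l(1-y_l)\ge0.\tag{3}$$

For $0\le k\le d$, let
$$G_k(\tau)=\sum_{l\le k}e_l\left\lceil\frac{\tau-o_l}{q^l}\right\rceil-\tau .$$

**Lemma 5.1.** *Every integer $\tau\le o_{k+1}$ satisfies $G_k(\tau)\ge0$. Equality implies that $\tau=\sum_{l\le k}g_ly_l$ for some $y\in\{0,1\}^k$.*

*Proof.* The claim holds for $k=0$, since $G_0(\tau)=-\tau$ and $o_1=0$. For every $k$, equation (2) gives $G_k(\tau+q^k)=G_k(\tau)-\theta_k$.

Let $k\ge1$, and suppose first that $o_k-q^k<\tau\le o_{k+1}$. Then $y_k=\lceil(\tau-o_k)/q^k\rceil$ is 0 or 1, and $\tau-y_kg_k\le o_k$. Moreover,
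$$G_k(\tau)=G_{k-1}(\tau)+y_kw_k\theta_{k-1}=G_{k-1}(\tau-y_kg_k),$$
so the claim follows by induction.

If $\tau\le o_k-q^k$, then adding a positive multiple of $q^k$ moves $\tau$ into the previous range and strictly decreases $G_k$. Hence $G_k(\tau)>0$. ∎

**Example 2.** For $q=3$ and $w=(1,1)$, we get $G_2(\tau)=\lceil\tau/3\rceil+2\lceil(\tau-1)/9\rceil-\tau$. Its values at $0,1,2,3,4$ are $0,0,1,0,0$. The four zeros encode the vertices of the unit square.

### 5.2. Encoding the rows

Since $g_k\equiv-A_{ik}\pmod{p_i}$, the linear form
$$v_i(y)=\frac{\tau(y)+A_i\cdot y}{p_i}$$
has integer coefficients. Our instance has $\beta=0$, $a=-T_{\max}$, $b=\kappa o_{d+1}$, and the following tasks.

| Task | Variable | wcet | Period | $\alpha$ |
|---|---|---|---|---|
| $k\in[d]$ | $z_k$ | $(\kappa-m)e_k$ | $\kappa q^k$ | $-\kappa o_k$ |
| $i\in[m]$ | $v_i$ | $p_i$ | $\kappa p_i$ | $\kappa c_i$ |

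Its utilization is at most $\sum_kw_k/q+m/\kappa\le\varepsilon/2$. With $x=(z,v)$, let
$$\sigma(y)=(\kappa\tau(y),\,z(y),\,v(y)).$$
This map is injective, because $z(y)$ is a triangular function of $y$ with unit diagonal.

**Lemma 5.2.** *We have $\sigma(Q)\subseteq P(a,b)$, and the demand constraint is tight on $\sigma(Q)$. Conversely, every integer point that satisfies (1), with or without the bounds $t\ge a$ and $x\ge\xi(a)$, equals $\sigma(y)$ for some $y\in Q\cap\mathbb Z^d$.*

*Proof.* Let $y\in Q$. The constraints $T_jx_j-t\ge\alpha_j$ follow from (3) and from $p_iv_i(y)-\tau(y)-c_i=s_i(y)\ge0$. Since the columns of $A$ sum to zero,
$$C\cdot x=(\kappa-m)\tau(y)+m\tau(y)=t .$$
We also have $0\le t\le b$, and $\xi_j(a)\le\alpha_j/T_j\le x_j$ for every task $j$.

Conversely, let $(t,z,v)$ be an integer point as in the statement, and let $\tau=\lceil t/\kappa\rceil\le o_{d+1}$. By integrality,
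$$q^kz_k\ge\tau-o_k,\qquad f_i:=p_iv_i-\tau-c_i\ge0 .$$
Lemma 5.1 gives $E:=\sum_ke_kz_k-\tau\ge G_d(\tau)\ge0$. The demand constraint gives
$$0\ge C\cdot x-\kappa\tau=(\kappa-m)E+\sum_if_i-\Gamma.\tag{4}$$

Since $\kappa-m>\Gamma$, we must have $E=0$. Thus $G_d(\tau)=0$, and $\tau=\tau(y)$ for some $y\in\{0,1\}^d$. Both $z$ and $z(y)$ dominate the vector $(\lceil(\tau-o_k)/q^k\rceil)_k$, and all three vectors have inner product $\tau$ with the positive vector $e$. Hence $z=z(y)$.

Next, we have $f_i\equiv s_i(y)\pmod{p_i}$, $f_i\ge0$ and $s_i(y)<p_i$. These facts imply $f_i\ge s_i(y)$. By (4), $\sum_if_i\le\Gamma=\sum_is_i(y)$, so $s_i(y)=f_i\ge0$ for all $i$. Therefore $y\in Q$ and $v=v(y)$. Finally, $\kappa\tau=C\cdot x\le t\le\kappa\tau$. ∎

### 5.3. FP systems

We now turn the instance into an FP system with $n=d+m+1$ tasks and zero jitter.

Translating $x$ by an integer vector changes only $\alpha$ and $\beta$ in the constraints that matter for Lemma 5.2. Translating $t$ by a common multiple $H_0$ of the periods, and each $x_j$ by $H_0/T_j$, changes only $\beta$ and $b$. We may therefore assume that $\alpha\le0$, $b\ge0$ and $\sigma(Q)\ge0$, where $\sigma$ is now affine.

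Let $W$ be a common multiple of the periods, and define
$$C_j'=WC_j,\qquad D_j'=T_j'=T_j(W-\alpha_j)\qquad(j<n),$$
$$C_n'=\delta W^2+W\beta,\qquad D_n'=W^2+Wb .$$
We take $W$ large enough that $W>b\max_j|\alpha_j|$ and $Wb<C_n'\le D_n'$. We choose $T_n'\ge\max\{D_n',2C_n'/\varepsilon\}$, so that the utilization is at most $\varepsilon$.

Task $n$ has the lowest priority. The other tasks have rate-monotonic priorities, and they are schedulable by the bound of Liu and Layland (1973).

Put $x_j'=x_j+W/T_j$ for $j<n$. Direct calculation gives
$$C_n'+\sum_{j<n}C_j'x_j'=W^2+W(\beta+C\cdot x),\tag{5}$$
$$T_j'x_j'=W^2+W(T_jx_j-\alpha_j)+|\alpha_j|T_jx_j.\tag{6}$$
Let $\sigma'$ be $\sigma$ followed by this substitution, with $t'=W^2+Wt$ and $x_n'=1$.

**Lemma 5.3.** *The set $\sigma'(Q)$ lies in the relaxation of IP-FP, and the demand constraint is tight on it. Every integer solution of IP-FP has the same $x'$-part as $\sigma'(y)$ for some $y\in Q\cap\mathbb Z^d$.*

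*Proof.* The first claim follows from (5), (6) and $\sigma(Q)\ge0$.

Let $(t',x')$ be an integer solution, so that $x_n'\ge1$. Define $x_j=x_j'-W/T_j$ for $j<n$, and let $t=\beta+C\cdot x$. By (5),
$$W^2+Wt+(x_n'-1)C_n'\le t'\le W^2+Wb.\tag{7}$$
In particular, $t\le b$.

Suppose that $T_jx_j-\alpha_j\le t-1$ for some $j<n$. Then $T_jx_j\le b$, and (6) gives
$$T_j'x_j'\le W^2+W(t-1)+|\alpha_j|b<t',$$
a contradiction. Lemma 5.2 therefore shows that $(t,x)=\sigma(y)$ for some $y\in Q\cap\mathbb Z^d$. Since $t\ge0$ and $C_n'>Wb$, inequality (7) forces $x_n'=1$. ∎

### 5.4. EDF systems

We reflect the FP system in time, using the relation between FP and EDF found by Ekberg and Yi (2017). Keep tasks $1,\dots,n-1$. Let $\delta'=1-\sum_{j<n}C_j'/T_j'$, and let $H$ be a common multiple of their periods. Replace task $n$ by a task with
$$C''=\delta'H-C_n'+1,\qquad D''=H-D_n',\qquad T''\ge\max\{D'',2C''/\varepsilon\}.$$
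We take $H$ large enough that $0<C''\le D''$. The new system has utilization $U''\le\varepsilon$.

**Lemma 5.4.** *Every integer solution of IP-EDF has $x_n=-1$. For each of the three choices of $L$, the slice $x_n=-1$ of its relaxation is an integer translate of the slice $x_n'=1$ of the relaxation of IP-FP. The translation preserves the slack in the demand constraint.*

*Proof.* Substituting the constraints $T_jx_j-t\ge D_j-T_j$ into the demand constraint gives
$$(1-U'')\,t\ge1-(T''-D'')C''/T''.\tag{8}$$
Thus $t\ge-2C''>-T''$, and so $x_n\ge(t+D''-T'')/T''>-2$. If $x_n\ge0$, the demand constraint gives $\delta't\ge1$, which contradicts $t\le-D_{\min}$. This proves the first claim.

On the slice $x_n=-1$, the constraint of task $n$ reads $t\le-D''$, and it implies $t\le-D_{\min}$. The bound $t\ge1-L$ is also redundant there. For $L=L_b$, it follows from (8). For $L=L_a$, it follows from $\delta't\ge1-C''$ and $L_a\ge C''/\delta'$. The hyper-period is at least $L_a$.

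On the slice $x_n'=1$ of IP-FP, the constraints $1\le t'\le T_n'$ are redundant. The substitution $t=t'-H$, $x_j=x_j'-H/T_j'$ for $j<n$, turns the remaining constraints of this slice into those of the slice $x_n=-1$, with the same slacks. ∎

All parameters above can be chosen with polynomially many bits. The next theorem summarizes Lemmas 5.2–5.4, with $m$ again denoting the original number of rows.

**Theorem 5.5.** *Given a rational $\varepsilon>0$ and $Q=\{y\in[0,1]^d:Ay\ge c\}$ with $m$ integer rows, we can construct in polynomial time each of the following, with utilization at most $\varepsilon$:*

1. *an instance of the kernel with $d+m+1$ tasks;*
2. *a constrained-deadline FP system with $d+m+2$ tasks and zero jitter, whose higher-priority tasks are schedulable;*
3. *a constrained-deadline EDF system with $d+m+2$ tasks and zero jitter.*

*In each case, an injective affine map with integer coefficients sends $Q$ into the relaxation of the associated IP, and the IP is feasible if and only if $Q$ has an integer point. The map sends $\operatorname{conv}(Q\cap\mathbb Z^d)$ onto the integer hull in case 1. In cases 2 and 3, it sends this set onto the face of the integer hull where the demand constraint is tight.*

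## 6. Implications for FP and EDF Schedulability

Theorems 4.7 and 4.8 apply to IP-FP and to each IP-EDF program. For the lower bounds, we apply Theorem 5.5 and Lemma 3.1 to the polytopes in Theorem 3.2. A polytope without integer points gives an unschedulable FP system and a schedulable EDF system. The lower bounds hold for infinitely many $n$, on systems with constrained deadlines, zero jitter and encoding length polynomial in $n$.

The first family in Theorem 3.2 gives $n=\Theta(d)$, which yields the following theorem.

**Theorem 6.1.** *Fix $0<U_0<1$, and consider systems with $n$ tasks and utilization at most $U_0$. In the worst case, the optimal algorithm in $\mathcal G$ needs $\Omega(n)$ and $O(n\log^2n)$ iterations to refute an infeasible instance of IP-FP or IP-EDF. It solves every feasible instance in $O(n^2\log^2n)$ iterations.*

The second family gives $n=O(d^{4/3})$, so that $d^{1/6}=\Omega(n^{1/8})$.

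**Theorem 6.2.** *For all fixed $\varepsilon,\eta>0$, there are unschedulable FP systems and schedulable EDF systems with $n$ tasks and utilization at most $\varepsilon$ for which every branch-and-cut proof of the infeasibility of IP-FP or IP-EDF, respectively, has size $2^{\Omega(n^{1/8-\eta})}$.*

A member of $\mathcal F$ adds at most $n$ cuts per iteration. On these systems it therefore needs $2^{\Omega(n^{1/8-\eta})}$ iterations, whereas the optimal member of $\mathcal G$ needs $O(n\log^2n)$. Any member of $\mathcal G$ that converges in polynomially many iterations must add $2^{\Omega(n^{1/8-\eta})}$ cuts in a single iteration.

Theorem 6.2 does not cover facet-defining inequalities that are not split cuts. However, Theorem 5.5 shows that a complete description of the facets would include a description of every 0/1 polytope. The third family in Theorem 3.2 quantifies this. Its edge formulations have $m=O(d)$, and an extended formulation of a polytope restricts to an extended formulation of each face.

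**Theorem 6.3.** *For every fixed $\varepsilon>0$, there are FP and EDF systems with $n$ tasks and utilization at most $\varepsilon$ for which every polytope that projects onto the integer hull of IP-FP or IP-EDF, respectively, has $2^{\Omega(n/\log n)}$ facets.*

Any improvement of the bounds in Theorem 3.2 transfers in the same way.

## 7. Conclusion

Under bounded utilization, the number of iterations and the number of cuts behave very differently for IP-KERN.

- General CG cuts refute every infeasible instance in nearly linearly many iterations, and this is optimal up to the factor $\log^2n$.
- No choice of split cuts and disjunctions avoids $2^{n^{\Omega(1)}}$ steps in the worst case, because the formulation contains every 0/1 program.

Three questions remain open. We do not know whether the logarithmic factors in Theorem 4.7 are necessary. For feasible instances, our upper bound is larger by a factor of $n$, and we have no matching lower bound. Finally, Example 1 shows that feasible instances become harder as $U$ approaches 1, but we do not know whether infeasible instances have rank polynomial in $n$ uniformly in $U$.
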